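\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\perc}{\mathrm{perc}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\etaKL}{\eta_{\rm KL}}
\newcommand{\etaTV}{\eta_{\rm TV}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eqdef}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the percolation bound on contraction coefficients
in Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strong data-processing inequality (SDPI) states that a channel shrinks the
divergence between two input distributions at least by a fixed factor, its
contraction coefficient. Building on work of Evans and Schulman, Polyanskiy
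and Wu showed that in a finite Bayesian network with a single source the
end-to-end coefficient obeys a recursive inequality and is bounded by a site
percolation probability. Their proof for Kullback--Leibler divergence goes
through a characterization of the coefficient by mutual information. Their
proof for total variation goes through a simultaneously maximal coupling.

This note gives one short proof of both theorems, which starts from the
definition of the coefficient and uses neither tool. We write the SDPI for
measures of unequal mass, sum it over the values of the other observed
variables, and apply the result backwards through the network. A standard
quantization extends the proof from finite to arbitrary measurable alphabets.
For finite alphabets we also shorten the proof of the companion bound on
$F_I$-curves.
\end{abstract}

\tableofcontents

\section{Introduction}

Two distributions become harder to tell apart after both are sent through the
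same noisy channel. Dobrushin~\cite{Dob56} measured this effect in total
variation, and Ahlswede and G\'acs~\cite{AG76} measured it in
Kullback--Leibler (KL) divergence. Both quantities are usually applied to
probability vectors, but we shall need them for arbitrary non-negative vectors
$p,q$ on a finite set:
\[
 D(p\|q)\eqdef\sum_x p(x)\log\frac{p(x)}{q(x)},\qquad
 \TV(p,q)\eqdef\frac12\sum_x|p(x)-q(x)|.
\]
Here $0\log\frac0b=0$ for $b\ge0$ and $a\log\frac a0=\infty$ for $a>0$.
Throughout, $\Delta(p,q)$ stands for one of these two quantities, fixed once
and for all.

The \emph{contraction coefficient} $\eta(K)$ of a channel $K$ is the least
$\eta\ge0$ such that
\begin{equation}\label{eq:sdpi}
 \Delta(Kp,Kq)\le\eta\,\Delta(p,q)
\end{equation}
for all probability vectors $p,q$ with $\Delta(p,q)<\infty$. We write $\etaKL$
or $\etaTV$ when the choice of $\Delta$ matters. Ordinary data processing says
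that $\eta(K)\le1$.

Suppose now that channels are connected into a finite acyclic network with one
source. Polyanskiy and Wu~\cite[Theorems 5 and 8]{PW17}, developing a method
of Evans and Schulman~\cite{ES99}, bounded the coefficient from the source to
any set of vertices. Their bound is the probability that the source stays
connected to that set when each vertex is retained with probability equal to
its own coefficient. The proof has three parts:
\begin{enumerate}
\item A recursive inequality for $\etaKL$. An auxiliary variable $U$ is
attached to the source and conditional mutual informations are estimated. To
return to divergence one needs the identity $\etaKL=\sup I(U;Y)/I(U;X)$, which
is proved by a perturbation argument~\cite[Theorem 4 and Appendix A.3]{PW17}.
\item The same inequality for $\etaTV$, by a different method. It uses
Dobrushin's two-point formula and a coupling that is maximal at once for a
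joint law and for one of its marginals. Such a coupling exists by a theorem of
Goldstein~\cite{Gol79}, reproved through Kantorovich duality
in~\cite[Appendix C]{PW17}.
\item A matching recursion for the percolation probability, and an induction
comparing the two.
\end{enumerate}
See~\cite[Chapter 33]{PW25} for a textbook account. The mutual information
argument is adapted to undirected models in~\cite{PW18}, and the coupling
argument to Doeblin coefficients in~\cite{MS23}.

The aim of this note is to prove the same theorems directly
from~\eqref{eq:sdpi}. The first two parts, together with the results they rely
on, are replaced by one elementary inequality for a single channel. The third
becomes the monotonicity of one sequence of expectations.

\paragraph{Organization}
Section~\ref{sec:single} extends~\eqref{eq:sdpi} to vectors of unequal mass.
For total variation this extension goes back to Cohen et al.~\cite{CIR93}. For
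KL divergence it is a rescaling, equivalent to the chain rule; a similar
rescaling for R\'enyi divergence appears in~\cite[Remark 2]{VEG26}.

Section~\ref{sec:net} proves the network theorem. The best constant in our
intermediate inequality~\eqref{eq:step} is the classical case of the
\emph{conditional contraction coefficient} of Hirche, George, Nuradha and
Wilde~\cite{HGNW26}. They note that it equals the ordinary coefficient when
the side information is classical and the divergence has an extended
direct-sum property, and they carry the recursion of~\cite{PW17} over to
quantum networks. Tracing dependence backwards from the observed set is
familiar from particle systems, for instance from the work of Lubetzky and
Sly~\cite{LS16}. What we contribute is therefore the route to the theorem, and
we claim no novelty for the individual inequalities.

Section~\ref{sec:fi} treats the remaining network bound of~\cite{PW17}, on
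non-linear SDPIs, and Appendix~\ref{app:general} extends the network theorem
to general alphabets. Neither is needed for the main proof.

\paragraph{Notation}
Alphabets are finite outside the appendix. The mass of a non-negative vector
is $|p|\eqdef\sum_xp(x)$. A channel acts by $Kp(y)\eqdef\sum_xK(y|x)p(x)$, so
that $|Kp|=|p|$. Non-negative numbers are treated as vectors of length one,
which gives a meaning to $\Delta(|p|,|q|)$.

\section{SDPI for measures of unequal mass}\label{sec:single}

Since $\Delta(cp,cq)=c\,\Delta(p,q)$ for $c>0$, inequality~\eqref{eq:sdpi}
holds whenever $|p|=|q|$ and $\Delta(p,q)<\infty$. Unequal masses cost one
more term.

\begin{lemma}\label{lmm:mass}
Let $K$ be a channel and $\eta=\eta(K)$. For all non-negative vectors $p,q$
with $\Delta(p,q)<\infty$,
\begin{equation}\label{eq:mass}
 \Delta(Kp,Kq)\le\eta\,\Delta(p,q)+(1-\eta)\,\Delta(|p|,|q|).
\end{equation}
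\end{lemma}

\begin{proof}
Put $\delta=\Delta(|p|,|q|)$. It is enough to find $r\ge0$ with $|r|=|p|$ such
that
\begin{equation}\label{eq:r}
 \Delta(p,q)=\Delta(p,r)+\delta,\qquad
 \Delta(Kp,Kq)\le\Delta(Kp,Kr)+\delta.
\end{equation}
Indeed, \eqref{eq:sdpi} for the pair $p,r$ then gives
$\Delta(Kp,Kq)\le\eta(\Delta(p,q)-\delta)+\delta$.

For KL divergence, all terms of~\eqref{eq:mass} vanish if $p=0$. Otherwise
$q\ne0$, and we take $r=\frac{|p|}{|q|}q$. Replacing $r$ by $q$ adds
$\log\frac{|p|}{|q|}$ to every logarithm, at the input and at the output, so
both parts of~\eqref{eq:r} are equalities.

For total variation, assume by symmetry that $|p|\ge|q|$, and take any $r$ of
mass $|p|$ with $q\le r\le\max(p,q)$. From $r\ge q$ we get
$\Delta(r,q)=\Delta(Kr,Kq)=\delta$. The first part of~\eqref{eq:r} now holds
because each $r(x)$ lies between $p(x)$ and $q(x)$, and the second is the
triangle inequality.
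\end{proof}

\begin{remark}
The erasure channel with erasure probability $1-\eta$ maps $p$ to
$(\eta p,(1-\eta)|p|)$, so the right side of~\eqref{eq:mass} is the value of
$\Delta$ at its output. The lemma thus says that the comparison with an
erasure channel, cf.~\cite[Section 6]{PW17}, does not depend on the inputs
being normalized.
\end{remark}

\section{Contraction of divergence and total variation in networks}
\label{sec:net}

Consider a finite directed acyclic graph with vertices $0,1,\dots,n$, numbered
so that labels increase along edges. Vertex $v$ carries a random variable
$Y_v$, and $X=Y_0$ is the source. For $v\ge1$, the conditional law of $Y_v$
given $Y_0,\dots,Y_{v-1}$ is $K_v(\cdot|Y_{\pa(v)})$, where $\pa(v)$ is the
set of parents of $v$ and $K_v$ is a fixed channel. Put
$\eta_v\eqdef\eta(K_v)$. A vertex $v\ge1$ without parents has a fixed law, and
$\eta_v=0$. For a set of vertices $V$, let $P_{V|X}$ be the channel from $X$
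to $Y_V=(Y_v)_{v\in V}$. In subscripts a comma denotes union.

Declare each vertex $v\ge1$ \emph{open} with probability $\eta_v$,
independently of the others. Let $\perc(V)$ be the probability that some
directed path from $0$ to $V$ has all its vertices other than $0$ open. Paths
of length zero are allowed. The following statement is Theorem 5
of~\cite{PW17} when $\eta=\etaKL$, and Theorem 8 there when $\eta=\etaTV$.

\begin{theorem}[Polyanskiy--Wu]\label{th:main}
Let $V$ be a set of vertices. If the vertex $W\ge1$ is larger than every
element of $V$, then
\begin{equation}\label{eq:rec}
 \eta(P_{V,W|X})\le\eta_W\,\eta(P_{V,\pa(W)|X})+(1-\eta_W)\,\eta(P_{V|X}).
\end{equation}
Moreover, for every $V$,
\begin{equation}\label{eq:perc}
 \eta(P_{V|X})\le\perc(V).
\end{equation}
Hence $\eta(P_{V|X})<1$ whenever $V$ excludes the source and $\eta_v<1$ for
all $v\in V$.
\end{theorem}

\begin{proof}
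Fix source laws $P_X,Q_X$ with $\Delta(P_X,Q_X)<\infty$, and let $P,Q$ be the
resulting laws of the whole network. For a set of vertices $S$ put
$d(S)\eqdef\Delta(P_{Y_S},Q_{Y_S})$. This is finite, and $d(\emptyset)=0$.

\emph{The recursion.} For each value $y$ of $Y_V$ define
\[
 p_y(z)=P[Y_V=y,\ Y_{\pa(W)}=z],\qquad q_y(z)=Q[Y_V=y,\ Y_{\pa(W)}=z].
\]
Then $|p_y|=P[Y_V=y]$, and $K_Wp_y(w)=P[Y_V=y,\ Y_W=w]$ because $W$ comes
after $V$. The same holds for $q_y$ and $Q$. Since $\Delta$ is a sum over
coordinates, applying Lemma~\ref{lmm:mass} to $p_y,q_y$ and summing over $y$
gives
\begin{equation}\label{eq:step}
 d(V\cup\{W\})\le\eta_W\,d(V\cup\pa(W))+(1-\eta_W)\,d(V).
\end{equation}
Using $d(S)\le\eta(P_{S|X})\Delta(P_X,Q_X)$ on the right
proves~\eqref{eq:rec}.

\emph{The percolation bound.} Let $S_k$ be the set of vertices $u\le k$ that
have a path to $V$ on which every vertex after $u$ is open and larger than
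$k$. Then $S_n=V$, while $S_0$ equals $\{0\}$ with probability $\perc(V)$ and
is empty otherwise. A path counted for $S_{k-1}$ either avoids $k$ or has $k$
as its second vertex, so
\[
 S_{k-1}=\begin{cases}
 (S_k\setminus\{k\})\cup\pa(k),&\text{if $k\in S_k$ and $k$ is open},\\
 S_k\setminus\{k\},&\text{otherwise}.
 \end{cases}
\]
The state of $k$ is independent of $S_k$. Therefore
$d(S_k)\le\EE[d(S_{k-1})\mid S_k]$: this is an equality if $k\notin S_k$, and
otherwise it is~\eqref{eq:step} for the vertex $k$ and the set
$S_k\setminus\{k\}$. Taking expectations,
\begin{equation}\label{eq:chain}
 d(V)=\EE\,d(S_n)\le\EE\,d(S_{n-1})\le\dots\le\EE\,d(S_0)
 =\perc(V)\,\Delta(P_X,Q_X),
\end{equation}
which is~\eqref{eq:perc}. Finally, if $0\notin V$, then reaching $V$ requires
an open vertex in $V$, so $\perc(V)\le1-\prod_{v\in V}(1-\eta_v)$.
\end{proof}

\begin{remark}
The bound on mutual information follows by averaging. If $U\to X\to Y_V$ is a
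Markov chain, apply~\eqref{eq:perc} for KL divergence to the source laws
$P_{X|U=u}$ and $P_X$, and average over $u$. This gives
$I(U;Y_V)\le\perc(V)\,I(U;X)$. A union bound over paths then recovers the
estimate of~\cite{ES99}, as in~\cite[Corollary 7]{PW17}.
\end{remark}

\begin{remark}
The step from $S_k$ to $S_{k-1}$ uses only that $P$ and $Q$ share the channel
at $k$. We may therefore allow several dependent sources, placed first in the
order, and stop~\eqref{eq:chain} on reaching them. For parallel channels
$X_i\to Y_i$ with coefficients $\eta_i$, $i=1,\dots,m$, and input laws with
$\Delta(P_{X^m},Q_{X^m})<\infty$, the result is
\[
 \Delta(P_{Y^m},Q_{Y^m})\le\EE\,\Delta(P_{X_S},Q_{X_S}),
\]
where $S$ contains each $i$ independently with probability $\eta_i$. For KL
divergence this is Samorodnitsky's inequality~\cite{Sam15}, in the form given
in~\cite[Section 6.2]{PW17}.
\end{remark}

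\begin{remark}
For total variation, \eqref{eq:perc} alone can also be obtained by coupling
two copies of the network one vertex at a time, in the manner of disagreement
percolation~\cite{BM94}. That coupling need not be maximal on $V$ or on
$V\cup\pa(W)$, so it does not yield~\eqref{eq:rec}. Nor does it give the bound
with the coefficients $\etaKL(K_v)$, which are often smaller.
\end{remark}

\section{$F_I$-curves in networks}\label{sec:fi}

The \emph{$F_I$-curve} of a channel from $X$ to $Y$ is
\[
 F(t)\eqdef\sup\{I(U;Y):\ U\to X\to Y,\ I(U;X)\le t\},\qquad t\ge0.
\]
Let $F^c$ denote its least concave majorant. Then $0\le F^c(t)\le t$, and
$F^c$ is nondecreasing, as is any non-negative concave function on a
half-line. Write $F_V$ for the curve of $P_{V|X}$.

The next result is~\cite[Theorem 11]{PW17}. It is a statement about mutual
information, so here we keep the Evans--Schulman step of the original proof.
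The proof gets shorter if that step is written as a convex combination,
like~\eqref{eq:step}, because the monotonicity and concavity computations are
then unnecessary.

\begin{theorem}[Polyanskiy--Wu]\label{th:fi}
Let the alphabets be finite, let $V$ and $W$ be as in~\eqref{eq:rec}, and let
$\phi$ be the least concave majorant of the $F_I$-curve of $K_W$. Then
\begin{align}
 F_{V,W}&\le F_V+\phi\circ(F_{V,\pa(W)}-F_V),\label{eq:fi}\\
 F^c_{V,W}&\le F^c_V+\phi\circ(F^c_{V,\pa(W)}-F^c_V).\label{eq:fic}
\end{align}
The right side of~\eqref{eq:fic} is concave and nondecreasing, and its value
at $t$ lies in $[0,t]$.
\end{theorem}

\begin{proof}
Since $\phi$ is concave and $0\le\phi(s)\le s$, it is the infimum of the lines
$\lambda s+c$ with $0\le\lambda\le1$ and $c\ge0$ that lie above it. Fix such a
line, and let $U$ be conditionally independent of the network given $X$. Given
any value of $Y_V$, the chain $U\to Y_{\pa(W)}\to Y_W$ is Markov with last
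channel $K_W$. Hence
$I(U;Y_W|Y_V)\le\lambda I(U;Y_{\pa(W)}|Y_V)+c$. Add $I(U;Y_V)$ to both sides
and take the supremum subject to $I(U;X)\le t$ to get
\[
 F_{V,W}\le\lambda F_{V,\pa(W)}+(1-\lambda)F_V+c
 \le\lambda F^c_{V,\pa(W)}+(1-\lambda)F^c_V+c.
\]
The last function is concave, so it also bounds $F^c_{V,W}$. As
$F_{V,\pa(W)}\ge F_V$, and likewise for the majorants, the infimum over lines
gives~\eqref{eq:fi} and~\eqref{eq:fic}. It also exhibits the right side
of~\eqref{eq:fic} as an infimum of non-negative, concave, nondecreasing
functions. The one with $\lambda=1$, $c=0$ is at most $t$.
\end{proof}

\appendix

\section{Networks on general spaces}\label{app:general}

We show that Theorem~\ref{th:main} holds when the graph is finite, the
alphabets are arbitrary measurable spaces and the $K_v$ are Markov kernels. No
regular conditional distributions are needed.

For finite measures, let $D(p\|q)=\int\log\frac{dp}{dq}\,dp$ if $p\ll q$, and
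$D(p\|q)=\infty$ otherwise. Let $\TV(p,q)$ be half the variation norm of
$p-q$. Lemma~\ref{lmm:mass} and its proof are unchanged, with densities with
respect to $p+q$ in place of coordinates. In the proof of
Theorem~\ref{th:main}, finite alphabets were used only in the sum over $y$
that gave~\eqref{eq:step}.

Let $T$ be a measurable function of $Y_V$ with finitely many values. Summing
over the values of $T$ instead, and then using data processing, we obtain
\begin{align*}
 \Delta(P_{T,Y_W},Q_{T,Y_W})
 &\le\eta_W\,\Delta(P_{T,Y_{\pa(W)}},Q_{T,Y_{\pa(W)}})
   +(1-\eta_W)\,\Delta(P_T,Q_T)\\
 &\le\eta_W\,d(V\cup\pa(W))+(1-\eta_W)\,d(V).
\end{align*}
It remains to see that the supremum of the left side over $T$ is
$d(V\cup\{W\})$. We use a standard fact: if an algebra $\mathcal A$ generates
the $\sigma$-algebra, then $\Delta$ of two probability measures is the
supremum of its values on finite partitions into sets of $\mathcal A$. For KL
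divergence this is the theorem of Gelfand, Yaglom and Perez together with that
of Dobrushin; see~\cite[Chapter 2]{Pin64}. For total variation it follows by
approximating measurable sets by sets of $\mathcal A$. Take $\mathcal A$ to be
the finite unions of measurable rectangles in the alphabet of $(Y_V,Y_W)$. For
any finite partition into such sets, the cell containing $(Y_V,Y_W)$ is a
function of $(T,Y_W)$ for a suitable $T$. Data processing now
gives~\eqref{eq:step}, and the rest of the proof applies as written.

\begin{thebibliography}{HGNW26}

\bibitem[AG76]{AG76}
R.~Ahlswede and P.~G\'acs.
\newblock Spreading of sets in product spaces and hypercontraction of the
Markov operator.
\newblock {\em Ann. Probab.}, 4(6):925--939, 1976.

\bibitem[BM94]{BM94}
J.~van~den Berg and C.~Maes.
\newblock Disagreement percolation in the study of Markov fields.
\newblock {\em Ann. Probab.}, 22(2):749--763, 1994.

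\bibitem[CIR$^+$93]{CIR93}
J.~E. Cohen, Y.~Iwasa, Gh.~Rautu, M.~B. Ruskai, E.~Seneta, and Gh.~Zbaganu.
\newblock Relative entropy under mappings by stochastic matrices.
\newblock {\em Linear Algebra Appl.}, 179:211--235, 1993.

\bibitem[Dob56]{Dob56}
R.~L. Dobrushin.
\newblock Central limit theorem for nonstationary Markov chains. I.
\newblock {\em Theory Probab. Appl.}, 1(1):65--80, 1956.

\bibitem[ES99]{ES99}
W.~S. Evans and L.~J. Schulman.
\newblock Signal propagation and noisy circuits.
\newblock {\em IEEE Trans. Inf. Theory}, 45(7):2367--2373, 1999.

\bibitem[Gol79]{Gol79}
S.~Goldstein.
\newblock Maximal coupling.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, 46(2):193--204, 1979.

\bibitem[HGNW26]{HGNW26}
C.~Hirche, I.~George, T.~Nuradha, and M.~M. Wilde.
\newblock Conditional contraction coefficients and their applications to
quantum networks.
\newblock arXiv:2608.27171, 2026.

\bibitem[LS16]{LS16}
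E.~Lubetzky and A.~Sly.
\newblock Information percolation and cutoff for the stochastic Ising model.
\newblock {\em J. Amer. Math. Soc.}, 29(3):729--774, 2016.

\bibitem[MS23]{MS23}
A.~Makur and J.~Singh.
\newblock Doeblin coefficients and related measures.
\newblock arXiv:2309.08475, 2023.

\bibitem[Pin64]{Pin64}
M.~S. Pinsker.
\newblock {\em Information and Information Stability of Random Variables and
Processes}.
\newblock Holden-Day, San Francisco, 1964.

\bibitem[PW17]{PW17}
Y.~Polyanskiy and Y.~Wu.
\newblock Strong data-processing inequalities for channels and Bayesian
networks.
\newblock In {\em Convexity and Concentration}, pages 211--249. Springer,
2017.
\newblock arXiv:1508.06025.

\bibitem[PW18]{PW18}
Y.~Polyanskiy and Y.~Wu.
\newblock Application of information-percolation method to reconstruction
problems on graphs.
\newblock arXiv:1806.04195, 2018.

\bibitem[PW25]{PW25}
Y.~Polyanskiy and Y.~Wu.
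\newblock {\em Information Theory: From Coding to Learning}.
\newblock Cambridge University Press, 2025.

\bibitem[Sam15]{Sam15}
A.~Samorodnitsky.
\newblock On the entropy of a noisy function.
\newblock arXiv:1508.01464, 2015.

\bibitem[VEG26]{VEG26}
A.~Vandenbroucque, A.~R. Esposito, and M.~Gastpar.
\newblock Contraction of R\'enyi divergences for discrete channels.
\newblock arXiv:2609.34570, 2026.

\end{thebibliography}

\end{document}
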